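# Binary Encodings Beyond Pairwise Consistency: Lower Bounds and Matching Constructions

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual encoding of a non-binary Constraint Satisfaction Problem (CSP) has one value per allowed tuple, and arc consistency on it enforces pairwise consistency. We ask whether a binary encoding of comparable size can prune more. We fix the constraint hypergraph, let the tables grow to $t$ tuples, and consider encodings that are built once and must work after any deletion of tuples. The filtering to be achieved may be any sound filtering that is preserved by homomorphisms. We prove that if it ever removes a tuple that pairwise consistency keeps, then on some problems arc consistency can achieve it only in encodings with at least

$$t^{\,1+1/\min(e-1,\;2\Delta-2)}$$

values, up to a polylogarithmic factor. Here $e\ge3$ bounds the number of constraints and $\Delta\ge2$ the number of constraints on a variable. No complexity assumption is used, and the exponent is best possible for every $e$ and $\Delta$. We also prove a polynomial gap whose exponent depends only on the arity, and show that singleton arc consistency requires almost quadratic size on long odd cycles.

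## 1. Introduction

A non-binary CSP can be solved by translating it into a binary one and maintaining arc consistency (AC) in the translation. The choice of translation determines how much is pruned. AC in the hidden variable encoding equals generalized arc consistency (GAC). AC in the dual encoding, known as pairwise consistency (PWC), is strictly stronger (Stergiou & Walsh, 1999). Samaras and Stergiou (2005) showed that this extra strength is cheap. For $e$ constraints of arity $k$ over domains of size $d$, their algorithm PW-AC takes time $O(e^3d^k)$, which is linear in the bound $d^k$ on the size of a table. They also showed that the extra pruning can speed up search by orders of magnitude.

It is natural to try to repeat this step. Is there an encoding that prunes more than the dual and double encodings and still grows linearly with the tables? Known reformulations for higher consistencies store joins of tables, which can be much larger than the tables. However, an encoding need not store joins. Its auxiliary values can have any meaning, and it could aim at a consistency only slightly above PWC.

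In this paper we show that no such encoding exists for any *natural* filtering, that is, any sound filtering preserved by homomorphisms. Throughout, the constraint hypergraph is fixed and the tables have at most $t$ tuples. An encoding is built once, as it is before search, and must achieve the filtering after every deletion of tuples. Our contributions are the following:

- We prove that any natural filtering that sometimes prunes more than PWC requires $t^{\mu/(\mu-1)}$ values in the worst case, up to a polylogarithmic factor. Here $\mu=\min(e,2\Delta-1)$, and $\Delta$ is the maximum number of constraints on a variable. Hence PWC is the strongest natural filtering achievable with $t^{1+o(1)}$ values. When $\Delta=2$, as in the hypergraphs of crossword puzzles, the exponent is $3/2$.

- We show that the exponent is optimal. For all bounds $e\ge3$ and $\Delta\ge2$, we construct a hypergraph and a natural filtering strictly stronger than PWC that is achieved with $O(t^{\mu/(\mu-1)})$ values.

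- We prove that going beyond PWC requires $\Omega(t^{1+\varepsilon_k})$ values, where $\varepsilon_k>0$ depends only on the arity. The best such constant lies between $2^{-k-2^k}$ and $O(2^{-k/2})$. We do not determine it.

- We show that singleton generalized arc consistency can always be achieved with $O(t^2)$ values, and that no smaller exponent works for all hypergraphs.

Section 2 contains the definitions. Section 3 develops the lower bound technique, and Section 4 applies it. Section 5 gives the matching encoding and discusses the assumptions. Section 6 reviews related work, and Section 7 concludes.

## 2. Background

In this section we define the filterings and encodings to which the results apply.

### 2.1 Basic Definitions

A *constraint hypergraph* $H$ consists of a set $X$ of $n$ variables and nonempty *scopes* $S_1,\dots,S_e$ whose union is $X$. Its *arity* is $k=\max_i|S_i|$. We write $c(x)=\{i:x\in S_i\}$, and call $\Delta=\max_x|c(x)|$ the *degree* of $H$.

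A *problem* $P$ on $H$ gives each variable $x$ a finite nonempty domain $D_P(x)$, and each scope $S_i$ a table $R_i(P)$ of allowed tuples. A *subproblem* is obtained by deleting tuples. An assignment $\alpha$ is defined on a set $vars(\alpha)$, and $\alpha[T]$ is its restriction to $T$. We use the same notation for projections of tables. A *solution* is an assignment $\sigma$ to $X$ with $\sigma[S_i]\in R_i(P)$ for all $i$.

Let $P$ and $Q$ be problems on $H$. A *homomorphism* $h:P\to Q$ is a family of maps $h_x:D_P(x)\to D_Q(x)$ which, applied componentwise, sends each $R_i(P)$ into $R_i(Q)$.

**Definition 2.1** A *natural filtering* $\Phi$ on $H$ assigns to every problem $P$ a subproblem $\Phi(P)$ such that:

1. every solution of $P$ is a solution of $\Phi(P)$;
2. every homomorphism $P\to Q$ is also a homomorphism $\Phi(P)\to\Phi(Q)$.

The second condition says that a surviving tuple still survives when values are renamed or merged, or when more tuples are allowed.

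Tables are *pairwise consistent* if any two have the same projection on their common variables. For disjoint scopes, this means that both are empty or neither is. The filtering PWC keeps the largest pairwise consistent subtables. It is natural, because a solution gives pairwise consistent singletons and homomorphic images of pairwise consistent tables are pairwise consistent.

Subdomains $D'$ are *GAC* if, for every $i$ and $x\in S_i$, each value in $D'(x)$ occurs in a tuple of $R_i(P)$ that lies within $D'$. They are *singleton GAC* (SGAC) if, for every $x$ and $a\in D'(x)$, there are nonempty GAC subdomains $D''\subseteq D'$ with $D''(x)=\{a\}$ (Debruyne & Bessière, 2001). The corresponding filterings keep the tuples that lie within the largest such subdomains. They are natural by the same argument, as is $m$-wise consistency.

We say that $\Phi$ *exceeds* PWC if, on some problem, it removes a tuple that PWC keeps. It may be weaker than PWC on other problems. If $e\le2$ or $\Delta=1$, every tuple kept by PWC belongs to a solution. So PWC can be exceeded only when $e\ge3$ and $\Delta\ge2$.

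### 2.2 Binary Encodings

**Definition 2.2** A *binary encoding* of $P$ is a binary CSP $E$ that contains, for each $i$, a *dual variable* $v_i$ with domain $R_i(P)$. Its other variables and all its constraints are arbitrary. We require that the restrictions of its solutions to $(v_1,\dots,v_e)$ are exactly the lists $(\sigma[S_1],\dots,\sigma[S_e])$, where $\sigma$ is a solution of $P$. The *size* of $E$ is the sum of its domain sizes.

Values of different variables of $E$ are regarded as distinct. A set of values is *arc consistent* if it contains, for each of its members, a compatible value of every other variable. Values of two variables with no constraint between them are all compatible. Enforcing AC leaves the largest arc consistent subset of the current domains, so a wipe-out empties every domain.

**Definition 2.3** An encoding $E$ of $P$ *achieves* $\Phi$ if the following holds for every subproblem $P'$. When each $v_i$ is restricted to $R_i(P')$ and AC is enforced, only tuples of $R_i(\Phi(P'))$ remain in the domain of $v_i$.

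The *dual encoding* (Dechter & Pearl, 1989) has only the dual variables, and two tuples are compatible if they agree on their common variables. It has size at most $et$ and achieves PWC. The double encoding adds the original variables and prunes the same tuples.

Note that size charges nothing for the constraints of $E$ or for the time spent building it. Constants in asymptotic notation may depend on $H$ and $\Phi$.

## 3. A Lower Bound Technique for Binary Encodings

In this section we show that if an encoding is small, then some subproblem leaves it with an arc consistent set that should have been pruned. The argument adapts the sunflowers and random colourings of Razborov (1985) and Alon and Boppana (1987).

### 3.1 Windows

Let $\mathcal U$ be a family of subsets of $X$ that includes the scopes. We call its members *windows*. A set of variables is *small* if it lies in a window, and *large* otherwise. An assignment is small or large according to its set of variables.

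**Definition 3.1** The family $\mathcal U$ is *too weak* for $\Phi$ if there are a problem $Q$ and pairwise consistent tables $F_U$, $U\in\mathcal U$, over the domains of $Q$, such that:

1. $F_{S_i}\subseteq R_i(Q)$ for all $i$;
2. for some $j$, there is a tuple $\tau_0\in F_{S_j}\setminus R_j(\Phi(Q))$.

Thus $\Phi$ exceeds PWC exactly when the family of scopes is too weak for it. If $\mathcal U$ is too weak for a natural filtering then $X$ is large, since otherwise $\tau_0$ would extend to a solution.

For a small set $T$, put $F(T)=F_U[T]$, where $U$ is any window containing $T$. This does not depend on $U$. For small sets $T\subseteq T'$ we have

$$F(T')[T]=F(T). \tag{1}$$

### 3.2 Values That Survive Propagation

Assume that $X$ is large. Let $E$ be an encoding of $P$ of size $N$. Let $Z_0$ be a set of $M\ge2$ solutions of $P$, no two of which agree on a large set. For each $\sigma\in Z_0$, fix a corresponding solution of $E$, and say that $\sigma$ *uses* the values in it.

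Fix an integer $r\ge2$. Let $u$ be a value of $E$ and $\alpha$ a small assignment. The pair $(u,\alpha)$ is *rich* in $Z\subseteq Z_0$ if $Z$ contains $r$ solutions that use $u$, extend $\alpha$, and take pairwise different values on every variable outside $vars(\alpha)$.

**Proposition 3.1** There is a set $Z\subseteq Z_0$ with $|Z|\ge M-N(nr)^n$ such that, whenever $\sigma\in Z$ uses $u$, the pair $(u,\alpha)$ is rich in $Z$ for some restriction $\alpha$ of $\sigma$.

**Proof:** We maintain a set $Z$ and, for each value $u$, a list $L_u$ of small assignments. The invariant is that every member of $Z$ that uses $u$ extends an entry of $L_u$. Initially $Z=Z_0$ and each list holds the empty assignment.

Suppose that $\alpha\in L_u$ and $(u,\alpha)$ is not rich in the current $Z$. Consider the members of $Z$ that use $u$ and extend $\alpha$. Choose among them a maximal family whose members differ pairwise on every variable outside $vars(\alpha)$. It has fewer than $r$ members. By maximality, every solution under consideration agrees with a member of the family on some variable outside $vars(\alpha)$.

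We can therefore replace $\alpha$ by at most $nr$ extensions, each assigning one more variable, so that every such solution extends one of them. We put the small extensions in $L_u$. For each large extension, we delete from $Z$ the solution that extends it, if there is one. There is at most one. The invariant is preserved.

The assignments generated for a fixed $u$ form a tree of depth at most $n$, with at most $nr$ children per node. Hence the process terminates. Large assignments are leaves, so each $u$ causes at most $(nr)^n$ deletions. At termination all listed pairs are rich, and the invariant gives the claim. □

**Proposition 3.2** If $\mathcal U$ is too weak for a natural filtering $\Phi$ and $E$ achieves $\Phi$, then $N=\Omega(M/\log^n M)$.

**Proof:** We may assume $N\le M$. Take $Q$, $F$, $j$ and $\tau_0$ from Definition 3.1. Let $q$ be the largest domain size of $Q$, and put

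$$\pi=q^{-n},\qquad r=\left\lceil \pi^{-1}\ln\left(2^{n+1}M^3/\pi\right)\right\rceil .$$

Then $r\ge2$ and $r=O(\log M)$. Suppose for a contradiction that $N(nr)^n<M$. The set $Z$ of Proposition 3.1 is then nonempty. Below, richness refers to this set.

Choose all the values $h_x(a)\in D_Q(x)$, for $x\in X$ and $a\in D_P(x)$, uniformly and independently. Let $P_h$ be the subproblem that keeps $\tau\in R_i(P)$ exactly when $h(\tau)\in R_i(Q)$. Then $h$ is a homomorphism $P_h\to Q$. Call a small assignment $\alpha$ *good* if $h(\alpha)\in F(vars(\alpha))$, and define

$$A_h=\{u:\ (u,\alpha)\text{ is rich for some good }\alpha\}.$$

First, every dual value in $A_h$ is a tuple of $P_h$. Indeed, let $u$ be the value $\tau$ of $v_i$, and let $(u,\alpha)$ be rich. The $r\ge2$ solutions that witness this all extend $\tau$. Hence $S_i\subseteq vars(\alpha)$ and $\alpha[S_i]=\tau$. If $\alpha$ is good, then (1) gives $h(\tau)\in F_{S_i}\subseteq R_i(Q)$.

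Second, $A_h$ is arc consistent with probability at least $1-\pi/2$. Fix a rich pair $(u,\alpha)$ with witnesses $\sigma_1,\dots,\sigma_r$, and a variable $y$ of $E$ other than that of $u$. Let $u_l$ be the value of $y$ used by $\sigma_l$. It is compatible with $u$. By Proposition 3.1, we can fix a restriction $\alpha_l$ of $\sigma_l$ for which $(u_l,\alpha_l)$ is rich.

Condition on any value of $h(\alpha)$ that makes $\alpha$ good. The assignments $\alpha$ and $\alpha_l$ agree on their common variables. By (1), the image of this common part extends to a member of $F(vars(\alpha_l))$. So $\alpha_l$ is good with conditional probability at least $\pi$. This event now depends only on the choices $h_x(\sigma_l[x])$ with $x\notin vars(\alpha)$. These sets of choices are disjoint for different $l$, so the $r$ events are conditionally independent.

Consequently, the probability that $\alpha$ is good but $A_h$ contains no value of $y$ compatible with $u$ is at most $\exp(-\pi r)$. There are at most $N2^nM$ rich pairs and at most $N$ variables $y$. The total failure probability is at most $2^nM^3\exp(-\pi r)\le\pi/2$.

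Third, fix $\sigma\in Z$ and let $u$ be the value $\tau=\sigma[S_j]$ of $v_j$. Fix a rich pair $(u,\alpha)$. As shown above, $\alpha$ extends $\tau$. By (1), $\tau_0$ extends to some $\beta\in F(vars(\alpha))$. With probability at least $\pi$ we have $h(\alpha)=\beta$, and then $u\in A_h$ and $h(\tau)=\tau_0$.

Hence there is an $h$ for which $A_h$ is arc consistent, $u\in A_h$, and $h(\tau)=\tau_0$. By the first step, $A_h$ lies within the domains of $E$ restricted to $P_h$, so $\tau$ survives AC. Since $E$ achieves $\Phi$, we get $\tau\in R_j(\Phi(P_h))$. Since $\Phi$ is natural, we get $\tau_0\in R_j(\Phi(Q))$, a contradiction. □

### 3.3 Problems Defined by Subspaces

We now need problems with small tables and many solutions, no two of which agree on a large set. We obtain them from subspaces $W_x$, $x\in X$, of a vector space. For nonempty $U\subseteq X$, write $W_U=\bigcap_{x\in U}W_x$.

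**Proposition 3.3** Let $\mathcal U$ be too weak for a natural filtering $\Phi$, and let $0<g<m$ be integers. Suppose that for every sufficiently large prime $p$ there are subspaces $W_x\subseteq\mathbb F_p^m$ such that $\dim W_{S_i}\ge g$ for all $i$, and $W_U=0$ for every large $U$. Then, for every sufficiently large $t$, there is a problem with at most $t$ tuples per table for which every encoding that achieves $\Phi$ has size

$$\Omega\left(t^{m/(m-g)}/\log^n t\right).$$

**Proof:** Choose a prime $p$ between $t^{1/(m-g)}/2$ and $t^{1/(m-g)}$. Give $x$ the domain $\mathbb F_p^m/W_x$. For $z\in\mathbb F_p^m$, let $\sigma_z$ assign the coset $z+W_x$ to each $x$. Let table $i$ consist of all the tuples $\sigma_z[S_i]$.

The assignments $\sigma_z$ and $\sigma_{z'}$ agree on $U$ exactly when $z-z'\in W_U$. Hence each table has at most $p^{m-g}\le t$ tuples, and no two of the $p^m$ solutions $\sigma_z$ agree on a large set. Apply Proposition 3.2. □

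## 4. Lower Bounds Beyond Pairwise Consistency

In this section we construct the subspaces. The first two constructions work for all natural filterings that exceed PWC. The third gives a higher bound for SGAC.

### 4.1 Number of Constraints and Degree

**Proposition 4.1** Let $H$ have $e\ge3$ constraints and degree $\Delta\ge2$, and put $\mu=\min(e,2\Delta-1)$. Let $\Phi$ be a natural filtering on $H$ that exceeds PWC. For every sufficiently large $t$, there is a problem on $H$ with at most $t$ tuples per table for which every binary encoding that achieves $\Phi$ has size

$$\Omega\left(t^{\mu/(\mu-1)}/\log^n t\right).$$

**Proof:** We first choose the windows. Partition $X$ into *classes* of variables with the same set $c(x)$. A *bridge* is the union of two classes whose sets $c(x)$ are disjoint. Let $\mathcal U$ consist of the scopes and the bridges.

We claim that $\mathcal U$ is too weak for $\Phi$. Take a problem $Q$ on which $\Phi$ removes a tuple that PWC keeps, and let $F_{S_i}$ be the tables left by PWC. They are nonempty. For a class $G$, put $F(G)=F_{S_i}[G]$, where $S_i$ is any scope containing $G$. Give the bridge $G\cup G'$ the table $F(G)\times F(G')$. A bridge meets a scope, or a different bridge, in one whole class or not at all. So all these tables are pairwise consistent, which proves the claim.

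We next choose vectors $a_1,\dots,a_e\in\mathbb F_p^\mu$. For $A\subseteq\{1,\dots,e\}$, let $\langle A\rangle$ be the span of the vectors $a_i$, $i\in A$. We require that:

1. any $\mu$ of the vectors are linearly independent;
2. $\langle A\rangle\cap\langle B\rangle\cap\langle C\rangle=0$ whenever $A,B,C$ are pairwise disjoint sets of size $\Delta$.

Independent uniform vectors violate condition 1 with probability $O(1/p)$. Condition 2 is vacuous unless $e\ge3\Delta$, and then $\mu=2\Delta-1\ge\Delta+1$. Under condition 1, the vectors indexed by $A\cup B$ span the whole space. Whenever they do, $\langle A\rangle\cap\langle B\rangle$ has dimension at most one. The vectors indexed by $C$ are chosen independently of these. By symmetry, their span contains a given nonzero vector with probability at most $(p^\Delta-1)/(p^\mu-1)\le1/p$. So both conditions can be met for every sufficiently large $p$.

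Put $W_x=\langle c(x)\rangle$. Then $a_i\in W_{S_i}$, so $\dim W_{S_i}\ge1$. Condition 1 also gives

$$\langle A\rangle\cap\langle B\rangle=\langle A\cap B\rangle\qquad\text{whenever }|A\cup B|\le\mu. \tag{2}$$

Let $U$ be large, and let $A_1,\dots,A_s$ be the distinct sets $c(x)$, $x\in U$. Since $U$ lies in no scope, these sets have empty intersection, and $s\ge2$. There are two cases.

Suppose that two of them, say $A_1$ and $A_2$, have a union of size at most $\mu$. Then (2) applies to them. As they are distinct, $|A_1\cap A_2|\le\Delta-1$. The union of any subset of $A_1\cap A_2$ with any $A_l$ therefore has at most $\min(e,2\Delta-1)=\mu$ elements. Applying (2) repeatedly gives $W_U=\langle A_1\cap\dots\cap A_s\rangle=0$.

Otherwise, every two of them have a union of size greater than $\mu$. This forces them to be pairwise disjoint and of size $\Delta$. Since $U$ lies in no bridge, $s\ge3$. Condition 2 gives $W_U=0$.

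The result follows from Proposition 3.3 with $m=\mu$ and $g=1$. □

**Corollary 4.1** Let $\Phi$ be a natural filtering on a fixed hypergraph. It can be achieved on all problems by encodings of size at most $t^{1+o(1)}$ if and only if it is achieved on all problems by the dual encoding.

**Proof:** If $\Phi$ does not exceed PWC, the dual encoding achieves it with at most $et$ values. Otherwise Proposition 4.1 applies. □

### 4.2 Arity

The exponent in Proposition 4.1 tends to 1 as the degree grows. For bounded arity, a different construction keeps it away from 1.

**Proposition 4.2** Let $H$ have arity $k$, and put $\varepsilon_k=2^{-k-2^k}$. Let $\Phi$ be a natural filtering on $H$ that exceeds PWC. For every sufficiently large $t$, there is a problem on $H$ with at most $t$ tuples per table for which every binary encoding that achieves $\Phi$ has size $\Omega(t^{1+\varepsilon_k})$.

**Proof:** Take the scopes as the windows. For $\omega\in\mathbb F_2^X$, write $\omega^T=\prod_{x\in T}\omega_x$. Let $\mathcal P$ be the set of all polynomials

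$$f(\omega)=\sum_{U\text{ minimal large}}\omega^U+\sum_{T\text{ small}}b_T\,\omega^T,\qquad b_T\in\mathbb F_2 .$$

Put $Y=\mathcal P\times\mathbb F_2^X$ and $m=|Y|$. Call $(f,\omega)\in Y$ *marked* if $f(\omega)=1$. Let $W_x$ be the space of functions $Y\to\mathbb F_p$ that vanish at all marked points and are invariant under flipping $\omega_x$.

A *$U$-cube* is a subset of $Y$ obtained by fixing $f$ and the coordinates of $\omega$ outside $U$. For nonempty $U$, the space $W_U$ consists of the functions that are constant on each $U$-cube and zero on each $U$-cube with a marked point. Its dimension is the number of $U$-cubes with no marked point.

Let $U$ be a minimal large set. A monomial that omits a variable of $U$ sums to zero in $\mathbb F_2$ over any $U$-cube. The only monomial of $f$ that contains all of $U$ is $\omega^U$, and it sums to one. So every $U$-cube has a marked point, and $W_U=0$. The same then holds for every large set.

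Now let $S$ be a scope of size $s$. Fix the coordinates outside $S$ and all coefficients $b_T$ with $T\not\subseteq S$. The remaining $2^s$ coefficients produce each function $\mathbb F_2^S\to\mathbb F_2$ exactly once. Thus a fraction $2^{-2^s}$ of the $m2^{-s}$ $S$-cubes have no marked point, and $\dim W_S\ge\varepsilon_km$.

Proposition 3.3 applies with $g=\varepsilon_km$. It gives the exponent $1/(1-\varepsilon_k)>1+\varepsilon_k$, and the excess absorbs the logarithmic factor. □

### 4.3 Singleton Arc Consistency

Example 5.1 of Samaras and Stergiou (2005) is a problem that AC in the double encoding refutes although it is SGAC. We now determine the exponent needed to be at least as strong as SGAC in all cases.

**Proposition 4.3** On every fixed hypergraph, SGAC can be achieved with $O(t^2)$ values. On the cycle of length $2\ell-1$, where $\ell\ge2$, it requires $\Omega(t^{2-1/\ell}/\log^{2\ell-1}t)$ values in the worst case.

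**Proof:** For each $i$ and $x$, add a constraint on $S_i\cup\{x\}$ whose table is the projection of the solutions of $P$. This table has at most $t^2$ tuples. Take the dual encoding of the enlarged problem, and enforce AC for a subproblem $P'$.

Let $a$ be a value of $x$ that occurs in a surviving tuple. For $y\in S_i$, let $D''(y)$ be the values of $y$ in the surviving tuples on $S_i\cup\{x\}$ with $x=a$. By pairwise consistency, this set is nonempty and independent of $i$, and these tuples restrict to tuples of $R_i(P')$. So $D''$ is GAC in $P'$, and $D''(x)=\{a\}$. Hence the values occurring in surviving tuples form SGAC subdomains.

For the lower bound, take as windows the $2\ell-1$ paths of $\ell$ consecutive variables. Let $Q$ be the 2-colouring problem on the cycle, which SGAC refutes. Give each window its two alternating colourings. Any two windows intersect in a common subpath, so these tables are pairwise consistent. The windows are therefore too weak for SGAC.

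Index the coordinates of $\mathbb F_p^{2\ell-1}$ by the windows. Let $W_x$ be spanned by the unit vectors of the windows containing $x$. Then $W_U=0$ for large $U$, and each scope lies in $\ell-1$ windows. Apply Proposition 3.3 with $m=2\ell-1$ and $g=\ell-1$. □

## 5. A Matching Encoding

In this section we show that the exponent of Proposition 4.1 cannot be raised for any bounds on $e$ and $\Delta$. The filtering is designed for this purpose and is not proposed for practical use.

### 5.1 The Hypergraph and the Filtering

Fix $\mu\ge3$ and number the constraints $1,\dots,\mu$. Form a binary tree whose root is the interval $\{1,\dots,\mu\}$. Each interval $C$ with at least two elements has as children two intervals $A$ and $B$ that partition it, of sizes $\lceil|C|/2\rceil$ and $\lfloor|C|/2\rfloor$.

For every internal node $C$, introduce three new variables, called its *triangle*. Their sets $c(x)$ are as follows:

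- If $|C|\ge3$, choose distinct $i,i'\in A$ and use $A$, $B\cup\{i\}$ and $B\cup\{i'\}$.
- If $C=\{i,i+1\}$, use the three two-element subsets of $\{i,i+1,i+2\}$, with indices modulo $\mu$.

This defines a hypergraph $H_\mu$. Write $I(C)=\bigcap_{i\in C}S_i$. In both cases, the three sets intersect pairwise and have no common element, and each contains $A$ or $B$. Therefore:

(a) every two variables of a triangle share a scope, but no scope contains all three;

(b) the triangle of $C$ lies in $I(A)\cup I(B)$.

The degree of $H_\mu$ is at most $\lfloor\mu/2\rfloor+1$. A constraint receives at most two variables from each of its ancestors, and two from at most one other node. So the arity is at most $2\lceil\log_2\mu\rceil+2$.

Let $Q_\mu$ be the problem with Boolean domains in which each constraint requires any two of its variables from the same triangle to differ. By (a), it has no solution. Its tables are pairwise consistent, since the projection of a table on a subset of its scope imposes exactly the disequalities within that subset.

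Define $\Phi_\mu(P)$ to have empty tables if there is a homomorphism $P\to Q_\mu$, and to be the result of PWC otherwise. This filtering keeps all solutions, because $Q_\mu$ has none. Now let $h:P\to P'$ be a homomorphism. If $P$ maps to $Q_\mu$, condition 2 of Definition 2.1 is vacuous. If not, then neither does $P'$, and the condition is inherited from PWC. So $\Phi_\mu$ is natural. It is strictly stronger than PWC, as it refutes $Q_\mu$.

### 5.2 The Encoding

**Proposition 5.1** Every problem on $H_\mu$ with at most $t\ge1$ tuples per table has a binary encoding of size at most $\mu t+(\mu-1)t^{\mu/(\mu-1)}$ that achieves $\Phi_\mu$.

**Proof:** We use the recursion that Ngo, Porat, Ré and Rudra (2012) devised for Loomis–Whitney joins. Put $M=t^{\mu/(\mu-1)}$ and $b_C=t^{|C|}/M^{|C|-1}$. For each node $C$, we construct a table $T_C$ on $I(C)$ with $|T_C|\le b_C$. At a leaf $\{i\}$, take $R_i(P)$.

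Let $C$ have children $A$ and $B$, so that $I(C)=I(A)\cap I(B)$. Let $T_C$ consist of the assignments to $I(C)$ with more than $M/b_B$ extensions in $T_A$. Then

$$|T_C|<b_Ab_B/M=b_C .$$

Let $J_C$ consist of the assignments $\alpha\cup\beta$, where $\alpha\in T_A$ and $\beta\in T_B$ agree on $I(C)$ and their common part is not in $T_C$. Each $\beta$ has at most $M/b_B$ partners, so $|J_C|\le M$.

At the root we have $b_C=1$, so $T_C$ is empty. Thus, for any solution $\sigma$, the condition $\sigma[I(C)]\in T_C$ holds at all leaves and fails at the root. At a lowest node $C$ where it fails, $\sigma$ extends a member of $J_C$.

Add to the dual encoding one variable whose domain is the union of the $\mu-1$ sets $J_C$. Make each of its values compatible with the tuples that agree with it on their common variables. Since every solution extends one of these values, this is an encoding, and it has the stated size.

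On any subproblem $P'$, AC removes everything that PWC removes. Suppose that there is a homomorphism $h:P'\to Q_\mu$ and that a value $\gamma$ of the new variable survives. By (b), $\gamma$ assigns a whole triangle. By (a), each pair of variables of this triangle lies in a scope, and $\gamma$ is supported by a tuple of $P'$ on that scope. So $h(\gamma)$ gives the triangle three pairwise different Boolean values, which is impossible. Hence AC produces a wipe-out whenever $P'$ maps to $Q_\mu$. □

**Corollary 5.1** For all $e\ge3$ and $\Delta\ge2$, there is a hypergraph with at most $e$ constraints and degree at most $\Delta$ on which a natural filtering strictly stronger than PWC is achieved with $O(t^{1+1/\min(e-1,\,2\Delta-2)})$ values. For every $k\ge6$, there is a hypergraph of arity at most $k$ on which such a filtering is achieved with $O(t^{1+1/(2^{\lfloor k/2\rfloor-1}-1)})$ values.

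**Proof:** For the first claim take $\mu=\min(e,2\Delta-1)$, so that $\lfloor\mu/2\rfloor+1\le\Delta$. For the second take $\mu=2^{\lfloor k/2\rfloor-1}$. □

### 5.3 Discussion

We now comment on the scope of the lower bounds.

**Non-binary Reformulations** Suppose that an encoding may contain table constraints of any arity and is propagated by GAC. Its hidden variable encoding is binary and prunes the same values (Stergiou & Walsh, 1999). The lower bounds then apply to the total number of values and allowed tuples.

**Deleting Original Values** Definition 2.3 lets tuples be deleted individually. Suppose that each scope $S_i$ has a variable $y_i$ that occurs in no other scope. In the proof of Proposition 4.1 we then have $W_{y_i}=W_{S_i}$, so the values of $y_i$ correspond one-to-one to the tuples of table $i$. On such hypergraphs, that bound also holds for encodings that retain the original variables in place of the dual ones and respond only to deletions of their values.

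**Homomorphisms** Condition 2 of Definition 2.1 cannot be dropped. On a cycle of length three, single out one tuple $\tau$. Add to the dual encoding a variable that lists the at most $t$ solutions extending $\tau$, together with a default value compatible with everything except $\tau$. This encoding has linear size and removes $\tau$ whenever it belongs to no solution, which PWC does not always do.

**Other Algorithms** The bounds concern propagation in encodings and are not time bounds for arbitrary algorithms. Indeed, $\Phi_\mu$ can be computed by enforcing PWC and testing one graph with $O(t)$ edges for bipartiteness. Yet AC achieves it only in encodings of superlinear size.

## 6. Related Work

Pairwise consistency comes from database theory (Beeri, Fagin, Maier, & Yannakakis, 1983). Stergiou and Walsh (1999) and Bacchus, Chen, van Beek and Walsh (2002) compared the pruning of the standard encodings. Samaras and Stergiou (2005) gave specialized algorithms for them, and Lecoutre, Paparrizou and Stergiou (2013) combined PWC with tabular reduction. Mairy, Deville and Lecoutre (2014) and Likitvivatanavong, Xia and Yap (2014) obtained pairwise and higher consistencies through GAC on reformulations. These works analyze particular constructions, whereas our lower bounds range over all encodings and all natural filterings. Berkholz and Verbitsky (2013) proved lower bounds on the cost of propagating a given binary network.

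Bessiere, Katsirelos, Narodytska and Walsh (2009) related decompositions of propagators to monotone circuits and derived superpolynomial lower bounds. Passing from propagation to circuits loses a polynomial factor, which is too much for the gaps studied here.

The closest precedent for Section 3 is the monotone lower bound for cliques of Razborov (1985) and Alon and Boppana (1987). For triangles it gives the exponent $3/2$ in the number of edges. The branching step in Proposition 3.1 is that of the sunflower lemma (Erdős & Rado, 1960). Assembling a false certificate from true ones is the idea of the fusion method (Karchmer, 1993). Our version works directly with the AC fixpoint, counts only values, and uses an arbitrary pairwise consistent problem in place of the colouring template.

Fan, Koutris and Zhao (2024) proved tight bounds for semiring circuits that evaluate conjunctive queries, and Berkholz and Vinall-Smeeth (2026) proved lower bounds for factorised representations of joins. Those results concern exact evaluation or representation. Here the filtering may be far from complete, and the exponent in Corollary 5.1 is the cost of the cheapest step beyond PWC.

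The cycle problems in Proposition 4.3 follow the embedding of cliques into cycles of Lincoln, Vassilevska Williams and Williams (2018). Indexing coordinates by a whole family of functions, as in Proposition 4.2, is inspired by the amortized secret sharing of Applebaum and Arkis (2018).

## 7. Conclusion

We studied how much AC can prune in a binary encoding that is built once and used under arbitrary deletions of tuples. On a fixed hypergraph, the dual encoding already achieves the strongest natural filtering available at almost linear size. Any natural filtering that exceeds it needs the exponent $1+1/\min(e-1,2\Delta-2)$ or more, and this bound is attained for all $e\ge3$ and $\Delta\ge2$. When only the arity is bounded, the gap remains positive. Whether it is singly or doubly exponentially small in the arity, or lies in between, is left open.

## References

Alon, N., & Boppana, R. (1987). The monotone circuit complexity of Boolean functions. *Combinatorica, 7*.

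Applebaum, B., & Arkis, B. (2018). On the power of amortization in secret sharing: d-uniform secret sharing and CDS with constant information rate. In *Proceedings of TCC*.

Bacchus, F., Chen, X., van Beek, P., & Walsh, T. (2002). Binary vs. non-binary constraints. *Artificial Intelligence, 140*.

Beeri, C., Fagin, R., Maier, D., & Yannakakis, M. (1983). On the desirability of acyclic database schemes. *Journal of the ACM, 30*.

Berkholz, C., & Verbitsky, O. (2013). On the speed of constraint propagation and the time complexity of arc consistency testing. arXiv:1303.7077.

Berkholz, C., & Vinall-Smeeth, H. (2026). Factorised representations of join queries: Tight bounds and a new dichotomy. In *Proceedings of ICDT*.

Bessiere, C., Katsirelos, G., Narodytska, N., & Walsh, T. (2009). Circuit complexity and decompositions of global constraints. In *Proceedings of IJCAI*.

Debruyne, R., & Bessière, C. (2001). Domain filtering consistencies. *JAIR, 14*.

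Dechter, R., & Pearl, J. (1989). Tree clustering for constraint networks. *Artificial Intelligence, 38*.

Erdős, P., & Rado, R. (1960). Intersection theorems for systems of sets. *Journal of the London Mathematical Society, 35*.

Fan, A. Z., Koutris, P., & Zhao, H. (2024). Tight bounds of circuits for sum-product queries. In *Proceedings of PODS*.

Karchmer, M. (1993). On proving lower bounds for circuit size. In *Proceedings of Structure in Complexity Theory*.

Lecoutre, C., Paparrizou, A., & Stergiou, K. (2013). Extending STR to a higher-order consistency. In *Proceedings of AAAI*.

Likitvivatanavong, C., Xia, W., & Yap, R. (2014). Higher-order consistencies through GAC on factor variables. In *Proceedings of CP*.

Lincoln, A., Vassilevska Williams, V., & Williams, R. (2018). Tight hardness for shortest cycles and paths in sparse graphs. In *Proceedings of SODA*.

Mairy, J.-B., Deville, Y., & Lecoutre, C. (2014). Domain k-wise consistency made as simple as generalized arc consistency. In *Proceedings of CPAIOR*.

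Ngo, H. Q., Porat, E., Ré, C., & Rudra, A. (2012). Worst-case optimal join algorithms. In *Proceedings of PODS*.

Razborov, A. (1985). Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR, 281*.

Samaras, N., & Stergiou, K. (2005). Binary encodings of non-binary constraint satisfaction problems: Algorithms and experimental results. *JAIR, 24*. arXiv:1109.5714.

Stergiou, K., & Walsh, T. (1999). Encodings of non-binary constraint satisfaction problems. In *Proceedings of AAAI*.
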